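# How far can the subproblem of an exchange method be refined without losing convexity?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-infinite programs (SIPs) are usually solved through subproblems built on a finite set $E$ of indices. For constraints whose gradient in the index is $L$-Lipschitz, Gomoto, Yamashita, Okuno and Hayashi tighten these subproblems by building one projected gradient step into each constraint. We ask how much further local search from $E$ can gain, if the construction must give a convex relaxation of every linear SIP with this smoothness. We find the smallest possible worst-case error for every compact convex index set and every $E$, and attain it by an explicit construction. The worst-case gain over the subproblem of Gomoto et al. is at most a factor of four, and is exactly two for a single index. This remains true when the error is measured only on constraints that are strongly concave in the index. We also propose a trapezoidal subproblem, whose constraints are evaluated by smooth concave maximization. On the $m$-dimensional cube, one such constraint has asymptotically optimal worst-case error among all convex constructions that use $e^{o(m)}$ function and gradient evaluations.

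## 1 Introduction

A semi-infinite program (SIP) has finitely many variables and one constraint for each point of an infinite index set. We consider

$$\mathrm{CSIP}:\qquad \underset{x\in X}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ g(x,t)\le 0\quad\forall t\in T, \tag{1.1}$$

where $X\subseteq\mathbb R^n$, $f$ and $g(\cdot,t)$ are convex, and $T\subset\mathbb R^m$ is nonempty, compact and convex. We assume that, for every $x\in X$, the gradient $\nabla_t g(x,\cdot)$ is Lipschitz continuous on $\mathbb R^m$ with a known constant $L>0$.

Discretization and exchange methods [5] keep only the constraints indexed by a finite set $E=\{z_1,\dots,z_p\}\subseteq T$. Their rates of convergence are studied in [9, 11]. Gomoto, Yamashita, Okuno and Hayashi [4] (see also [8]) replace $g(x,z)\le0$, for $z\in E$, by the refined constraint

$$\max_{t\in T}\Big\{g(x,z)+\nabla_t g(x,z)^\top(t-z)-\frac L2\|t-z\|^2\Big\}\le 0. \tag{1.2}$$

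This still gives a relaxation of (1.1), and it is convex whenever $g$ is affine in $x$.

The maximizer in (1.2) is one projected gradient step from $z$. It is therefore natural to try several steps, or a complete local search, inside the constraint. If $g(x,\cdot)$ happens to be strongly concave, the error then decreases geometrically with the number of steps. How much of this gain can be kept if the subproblem is to remain convex?

We answer this question for constructions that, like (1.2), act on the function $g(x,\cdot)$ and give a convex relaxation for all affine $g$ with the stated smoothness. In particular, the construction has no advance guarantee of concavity. Let $\rho$ be the covering radius of $E$ in $T$, and measure the worst-case error on functions whose curvature lies in $[-L,-\sigma]$. Our results are the following.

* For constructions anchored at $E$, a class that includes local search from $E$, the least error is $\frac{L-\sigma}{8}\max_T w_E$. Here $w_E$ is an explicit function with $\rho^2\le\max_Tw_E\le2\rho^2$. One construction attains this value for all $\sigma$ at once (Theorem 3.3). The error of (1.2) is at most $\frac{L-\sigma}2\rho^2$.
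* Averaging the function in (1.2) with $g(x,t)$ itself gives a tractable constraint with error at most $\frac{L-\sigma}4\rho^2$. On a cube of high dimension, no convex construction with subexponentially many evaluations, even a randomized one, is asymptotically better than one such constraint (Theorem 4.2).
* Unless $\mathrm P=\mathrm{NP}$, convex constructions computable in polynomial time have an error of the same order on the cube, even for explicitly given concave quadratics (Theorem 4.3).

The lower bounds have a common cause: a convex construction that is accurate on concave functions must be nearly as accurate on all functions (Theorem 3.1).

Other improvements of the subproblem are known. Seidel and Küfer [10] add a constraint obtained by linearization and prove local quadratic convergence. Turan, Jäschke and Kannan [12] optimize the positions of the indices, and show that ordinary discretizations may need exponentially many of them. Our bounds are not restricted to discretizations.

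We use two established tools. The first is the hidden-bump argument for global optimization [6], which gives the lower bounds in the nonconcave case $\sigma=-L$. The second is the extremal interpolant of Wells [13], in the form found by Azagra, Le Gruyer and Mudarra [1]. Drori [3] uses a related interpolant to obtain exact bounds in convex minimization. To our knowledge, the effect of requiring convexity in $x$ has not been determined before.

Section 2 formalizes the question, and Section 3 solves it. Section 4 treats constructions that can be evaluated efficiently. Section 5 contains two examples, and Section 6 some closing remarks.

## 2 Some properties of refinement rules

We say that $c:\mathbb R^m\to\mathbb R$ has *curvature in $[a,b]$* if $c-\frac a2\|\cdot\|^2$ is convex and $c-\frac b2\|\cdot\|^2$ is concave. It is well known that $c$ has an $\ell$-Lipschitz gradient if and only if it has curvature in $[-\ell,\ell]$; see, e.g., [1].

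For $\sigma\in[-L,L]$, let $\mathcal C_\sigma$ be the set of functions with curvature in $[-L,-\sigma]$. Thus $\mathcal C:=\mathcal C_{-L}$ consists of all functions with an $L$-Lipschitz gradient, and $\mathcal C_0$ of the concave ones among them. Put

$$q_z^c(t):=c(z)+\nabla c(z)^\top(t-z)-\frac L2\|t-z\|^2,\qquad D_z^c(t):=c(t)-q_z^c(t).$$

Both expressions are affine in $c$. The gradient inequalities for $c+\frac L2\|\cdot\|^2$ and $c+\frac\sigma2\|\cdot\|^2$ give

$$0\le D_z^c(t)\le\frac{L-\sigma}2\|t-z\|^2\qquad(c\in\mathcal C_\sigma). \tag{2.1}$$

**Definition 2.1** A *rule* is a map $\Phi:\mathcal C\to\mathbb R$ such that $\Phi(c)\le\max_Tc$ for all $c$. Its *error* is
$$e_\Phi(c):=\max_Tc-\Phi(c).$$
The rule is *convex* if it is a convex function on the convex set $\mathcal C$. It is *anchored at* a nonempty finite set $E\subseteq T$ if $\Phi(\psi)\le0$ for every $\psi\in\mathcal C$ such that $\psi$ and $\nabla\psi$ vanish on $E$.

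Every rule yields a relaxation of (1.1):

$$\mathrm{SP}(\Phi):\qquad\underset{x\in X}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ \Phi(g(x,\cdot))\le0 .$$

A feasible point $x$ of this problem violates (1.1) by at most $e_\Phi(g(x,\cdot))$. The constraint function is convex for all admissible $g$ that are affine in $x$ if and only if $\Phi$ is convex. For necessity, take $X=[0,1]$ and $g(x,\cdot)=xc_1+(1-x)c_0$.

The classical subproblem and the subproblem of [4] correspond to

$$\Phi^{\rm ex}_E(c):=\max_{z\in E}c(z),\qquad\Phi^{\rm new}_E(c):=\max_{z\in E}\max_{t\in T}q_z^c(t).$$

Both rules are convex and anchored at $E$. More generally, the best value found by a local search from $E$ defines an anchored rule, provided the search does not move from a point with zero gradient. The number of steps is unrestricted. The next proposition shows that other deterministic searches are covered as well.

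**Proposition 2.1** *Suppose that a deterministic algorithm computes a rule $\Phi$ from at most $N\ge1$ evaluations of $(c,\nabla c)$ at adaptively chosen points of $T$. Then $\Phi$ is anchored at a set of at most $N$ points.*

**Proof** Let $E$ be the set of points queried for $c=0$, or any singleton in $T$ if there are none. If $\psi$ and $\nabla\psi$ vanish on $E$, the algorithm receives the same answers for $\psi$ as for $0$. Hence $\Phi(\psi)=\Phi(0)\le0$. ∎

We now introduce the function that governs the error. Let $d_E(t):=\min_i\|t-z_i\|$, and let $\Delta$ be the unit simplex in $\mathbb R^p$. For $\alpha\in\Delta$, put

$$z_\alpha:=\sum_i\alpha_iz_i,\qquad V_\alpha:=\sum_i\alpha_i\|z_i-z_\alpha\|^2,$$

and define

$$w_E(t):=\min_{\alpha\in\Delta}\big\{2\|t-z_\alpha\|^2+V_\alpha\big\}. \tag{2.2}$$

The function $\frac L4w_E$ is Wells's extension of the zero data on $E$; see [1, Theorem 3.4]. We verify the properties that we need directly.

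**Proposition 2.2** *We have $d_E^2\le w_E\le2d_E^2$. Moreover, $\frac L4w_E\in\mathcal C$, and $w_E$ and $\nabla w_E$ vanish on $E$.*

**Proof** The upper bound follows by taking $\alpha$ to be a vertex of $\Delta$. The lower bound follows from

$$\|t-z_\alpha\|^2+V_\alpha=\sum_i\alpha_i\|t-z_i\|^2\ge d_E(t)^2. \tag{2.3}$$

The function $w_E-2\|\cdot\|^2$ is a minimum of affine functions, so it is concave. On the other hand,

$$w_E(t)+2\|t\|^2=\min_{\alpha\in\Delta}\Big\{\|2t-z_\alpha\|^2+\sum_i\alpha_i\|z_i\|^2\Big\}$$

is convex, because the expression in braces is jointly convex in $(t,\alpha)$. Thus $w_E$ has curvature in $[-4,4]$. Finally, $w_E$ attains its minimum value $0$ at each point of $E$. ∎

## 3 The optimal convex rule

Without convexity, an anchored rule can have zero error on all of $\mathcal C_0$: run projected gradient ascent from $E$ and take the limit of the values. In this section we determine what is possible with convexity.

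### 3.1 Lower bounds on the error

Let $\Phi$ be a convex rule, and let $c=\lambda\psi+(1-\lambda)h$ with $\psi,h\in\mathcal C$ and $\lambda\in[0,1]$. Since $\Phi(h)\le\max_Th$, we have

$$\Phi(c)\le\lambda\Phi(\psi)+\max_T\,(c-\lambda\psi). \tag{3.1}$$

Our first use of (3.1) transfers errors from arbitrary functions to concave ones. No anchoring is needed.

**Theorem 3.1** *Let $\Phi$ be a convex rule, $\sigma\in[-L,L]$ and $\lambda:=(L-\sigma)/(2L)$. Let $\psi\in\mathcal C$ attain its maximum over $T$ at $t^*$. Then*
$$c:=\lambda\psi-(1-\lambda)\frac L2\|\cdot-t^*\|^2$$
*belongs to $\mathcal C_\sigma$ and satisfies $e_\Phi(c)\ge\lambda\,e_\Phi(\psi)$.*

**Proof** The curvature of $c$ lies in $[-L,(2\lambda-1)L]=[-L,-\sigma]$. Both terms of $c$ are maximized over $T$ at $t^*$. Hence $\max_Tc=\lambda\max_T\psi$ and $\max_T(c-\lambda\psi)=0$. Now (3.1) gives $\Phi(c)\le\lambda\Phi(\psi)$, which proves the claim. ∎

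In particular, the worst-case error of a convex rule on $\mathcal C_0$ is at least half of its worst-case error on $\mathcal C$. For anchored rules we also obtain bounds on individual functions.

**Theorem 3.2** *Let $\Phi$ be a convex rule anchored at $E$.*

(i) *If $\nabla c$ is $\ell$-Lipschitz with $0\le\ell\le L$, then*
$$\Phi(c)\le\max_{t\in T}\Big\{c(t)-\frac{L-\ell}8w_E(t)\Big\}.$$

(ii) *If $E=\{z\}$ and $c\in\mathcal C_\sigma$ with $-L<\sigma<L$, then*
$$\Phi(c)\le\max_{t\in T}\Big\{c(z)+\nabla c(z)^\top(t-z)-\frac{L+\sigma}4\|t-z\|^2\Big\}.$$

**Proof** (i) Let $\lambda:=(L-\ell)/(2L)$. For any $\psi\in\mathcal C$, the gradient of $h:=(c-\lambda\psi)/(1-\lambda)$ is Lipschitz with constant $(\ell+\lambda L)/(1-\lambda)=L$. Hence (3.1) applies. Take $\psi=\frac L4w_E$. Proposition 2.2 gives $\Phi(\psi)\le0$, and the bound follows.

(ii) Let $\lambda:=(L-\sigma)/(2L)$, and let $P$ be the quadratic function in braces. Its Hessian is $-(1-\lambda)LI$, so $h:=P/(1-\lambda)\in\mathcal C$. The function $c-P$ has curvature in $[-\lambda L,\lambda L]$, and it vanishes at $z$ together with its gradient. Hence $\psi:=(c-P)/\lambda\in\mathcal C$ and $\Phi(\psi)\le0$. Apply (3.1). ∎

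With $\sigma=0$, part (ii) says that on a concave function, no convex rule anchored at $z$ exceeds the formula (1.2) with $L$ replaced by $L/2$.

### 3.2 A rule attaining the bounds

The optimal rule couples the indices. For $t\in T$ and $\alpha\in\Delta$, put

$$y_i:=t+\frac12(z_i-z_\alpha),\qquad d:=\|t-z_\alpha\|,\qquad\beta:=\frac{2d^2+V_\alpha}{4d^2+V_\alpha},$$

with $\beta:=1$ if the denominator is zero. Define

$$\Phi^{\rm opt}_E(c):=\sup_{t\in T,\ \alpha\in\Delta}\Big\{c(t)-\beta\sum_i\alpha_iD^c_{z_i}(y_i)\Big\}. \tag{3.2}$$

This definition does not involve $\sigma$. The points $y_i$ lie in $T+\frac12(T-T)$, but need not lie in $T$.

**Theorem 3.3** *The map $\Phi^{\rm opt}_E$ is a convex rule anchored at $E$. For every $\sigma\in[-L,L]$ it satisfies*

$$\Phi^{\rm opt}_E(c)\ge\max_{t\in T}\Big\{c(t)-\frac{L-\sigma}8w_E(t)\Big\}\qquad(c\in\mathcal C_\sigma). \tag{3.3}$$

*Moreover,*

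$$\min_\Phi\ \sup_{c\in\mathcal C_\sigma}e_\Phi(c)=\frac{L-\sigma}8\max_{t\in T}w_E(t), \tag{3.4}$$

*where the minimum is over all convex rules anchored at $E$ and is attained by $\Phi^{\rm opt}_E$.*

**Proof** Fix $(t,\alpha)$ and write $S(c):=\sum_i\alpha_iD^c_{z_i}(y_i)$. Since $y_i-z_i=(t-z_\alpha)-\frac12(z_i-z_\alpha)$, we have

$$\sum_i\alpha_iy_i=t,\qquad\sum_i\alpha_i\|y_i-t\|^2=\frac{V_\alpha}4,\qquad\sum_i\alpha_i\|y_i-z_i\|^2=d^2+\frac{V_\alpha}4. \tag{3.5}$$

Together with (2.1), this gives

$$0\le S(c)\le\frac{L-\sigma}8(4d^2+V_\alpha)\qquad(c\in\mathcal C_\sigma). \tag{3.6}$$

The first inequality shows that $\Phi^{\rm opt}_E$ is a rule. It is convex because it is a supremum of affine functions of $c$. The second inequality gives $\beta S(c)\le\frac{L-\sigma}8(2d^2+V_\alpha)$. Choosing $\alpha$ optimally in (2.2), we obtain (3.3).

Next we show that the rule is anchored. Let $\psi\in\mathcal C$ vanish on $E$ together with its gradient. Then $D^\psi_{z_i}(y_i)=\psi(y_i)+\frac L2\|y_i-z_i\|^2$. Jensen's inequality for the convex function $\psi+\frac L2\|\cdot-t\|^2$, combined with (3.5), yields

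$$\psi(t)\le\sum_i\alpha_i\psi(y_i)+\frac L8V_\alpha=S(\psi)-\frac L2d^2 .$$

By (3.6) with $\sigma=-L$,

$$(1-\beta)S(\psi)\le(1-\beta)\frac L4(4d^2+V_\alpha)=\frac L2d^2 .$$

Hence $\psi(t)\le\beta S(\psi)$ for all $(t,\alpha)$, that is, $\Phi^{\rm opt}_E(\psi)\le0$.

It remains to prove (3.4). Evaluating the expression in (3.3) at a maximizer of $c$ shows that the error of $\Phi^{\rm opt}_E$ on $\mathcal C_\sigma$ is at most the right-hand side of (3.4). Conversely, let $\Phi$ be any convex rule anchored at $E$, and let $\psi=\frac L4w_E$. Then $e_\Phi(\psi)\ge\frac L4\max_Tw_E$. Theorem 3.1 provides $c\in\mathcal C_\sigma$ with $e_\Phi(c)\ge\frac{L-\sigma}8\max_Tw_E$. ∎

We can now compare the subproblem of [4] with the optimum.

**Corollary 3.1** *For every $\sigma\in[-L,L)$, the worst-case error of $\Phi^{\rm new}_E$ on $\mathcal C_\sigma$ is at most four times the value* (3.4). *If $|E|=1$, it is exactly twice that value.*

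**Proof** Let $\rho:=\max_Td_E$. By (2.1), the error of $\Phi^{\rm new}_E$ is at most $\frac{L-\sigma}2\rho^2$. By Proposition 2.2, the value (3.4) is at least $\frac{L-\sigma}8\rho^2$.

If $E=\{z\}$, then $w_E=2d_E^2$, so (3.4) equals $\frac{L-\sigma}4\rho^2$. Choose $v\in T$ with $\|v-z\|=\rho$, and let
$$c(t):=L(v-z)^\top(t-z)-\frac\sigma2\|t-z\|^2.$$
Then $\Phi^{\rm new}_E(c)=q^c_z(v)=\frac L2\rho^2$, whereas $c(v)=(L-\frac\sigma2)\rho^2$. Thus the error $\frac{L-\sigma}2\rho^2$ is attained. ∎

The bounds also coincide on individual paraboloids. For $v\in T$ and $0<\sigma<L$, put

$$c_v(t):=-\frac\sigma2\|t-v\|^2,\qquad\kappa:=\frac\sigma2\cdot\frac{L-\sigma}{L+\sigma}.$$

We shall use the elementary identity

$$\min_{r+s=R}\Big\{\frac\sigma2r^2+\frac{L-\sigma}4s^2\Big\}=\kappa R^2. \tag{3.7}$$

**Corollary 3.2** *For every $v\in T$ and $0<\sigma<L$, the least value of $e_\Phi(c_v)$ over convex rules anchored at $E$ is attained by $\Phi^{\rm opt}_E$ and equals*
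$$\min_{\alpha\in\Delta}\Big\{\kappa\|v-z_\alpha\|^2+\frac{L-\sigma}8V_\alpha\Big\}.$$
*If $\sigma\le L/3$, this value is $\kappa\,d_E(v)^2$.*

**Proof** By Theorem 3.2(i) with $\ell=\sigma$ and by (3.3), the least error is
$$\min_{t\in T}\Big\{\frac\sigma2\|t-v\|^2+\frac{L-\sigma}8w_E(t)\Big\}.$$
Insert (2.2) and minimize first over $t$. The minimizer lies on the segment from $v$ to $z_\alpha$, hence in $T$, and (3.7) gives the formula. If $\sigma\le L/3$, then $\kappa\le(L-\sigma)/8$. By (2.3), the minimum is then at least $\kappa d_E(v)^2$, and a vertex of $\Delta$ gives equality. ∎

Suppose that $T$ has nonempty interior and $|E|\le N$. Comparing volumes gives $\max_Td_E\ge(\operatorname{vol}T/(N\omega_m))^{1/m}$, where $\omega_m$ is the volume of the unit ball. By Proposition 2.1, every convex rule computed deterministically from $N$ evaluations therefore has an error of order at least $N^{-2/m}$ on some paraboloid $c_v$.

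## 4 Efficient approach to the optimal refinement

The supremum in (3.2) need not be a concave maximization problem. In this section we single out a part of it that is, and compare that part with all efficiently computable convex rules.

### 4.1 The trapezoidal subproblem

Restricting $\alpha$ in (3.2) to the vertices of $\Delta$ gives

$$\Phi^{\rm tr}_E(c):=\max_{z\in E}\ \max_{t\in T}\ \frac12\big\{c(t)+q^c_z(t)\big\}. \tag{4.1}$$

An interior maximizer satisfies $t=z+\frac1L(\nabla c(z)+\nabla c(t))$. This is a trapezoidal step of length $2/L$ for the gradient flow, whereas (1.2) takes an Euler step of length $1/L$.

**Proposition 4.1** *The map $\Phi^{\rm tr}_E$ is a convex rule anchored at $E$, and*
$$\Phi^{\rm ex}_E\le\Phi^{\rm new}_E\le\Phi^{\rm tr}_E\le\Phi^{\rm opt}_E.$$
*For every $c\in\mathcal C$, the function $\frac12(c+q_z^c)$ is concave and has an $L$-Lipschitz gradient. If $c\in\mathcal C_\sigma$ attains its maximum over $T$ at $t^*$, then*

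$$e_{\Phi^{\rm tr}_E}(c)\le\frac{L-\sigma}4d_E(t^*)^2. \tag{4.2}$$

*If in addition $\sigma>0$, then*

$$e_{\Phi^{\rm tr}_E}(c)\le\frac{L-\sigma}{L+\sigma}\,e_{\Phi^{\rm ex}_E}(c). \tag{4.3}$$

**Proof** The chain of inequalities follows from $q_z^c(z)=c(z)$, from $q^c_z\le c$, and from the definition of (4.1). It shows that $\Phi^{\rm tr}_E$ is an anchored rule. This rule is a supremum of affine functions of $c$, so it is convex. The function $\frac12(c+q^c_z)$ has curvature in $[-L,0]$.

By (2.1), for all $z\in E$ and $t\in T$,
$$\Phi^{\rm tr}_E(c)\ge c(t)-\frac{L-\sigma}4\|t-z\|^2.$$
Taking $t=t^*$ gives (4.2). For (4.3), let $z$ maximize $c$ over $E$, and take $t=z+\theta(t^*-z)$ with $\theta:=2\sigma/(L+\sigma)$. Strong concavity gives

$$\Phi^{\rm tr}_E(c)\ge(1-\theta)c(z)+\theta c(t^*)+\theta\Big[\frac\sigma2(1-\theta)-\frac{L-\sigma}4\theta\Big]\|t^*-z\|^2 .$$

The bracket is zero, and $1-\theta=(L-\sigma)/(L+\sigma)$. ∎

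Thus the worst-case error of the trapezoidal rule is within a factor of two of (3.4), and equals (3.4) when $|E|=1$. By (4.3) and Corollary 3.2, the rule is also optimal on every paraboloid $c_v$ with $\sigma\le L/3$, for every $E$.

Each inner maximum in (4.1) can be computed to accuracy $\delta$ by the accelerated gradient method of [7]. This takes $O(1+\operatorname{diam}(T)\sqrt{L/\delta})$ evaluations at points of $T$ and projections onto $T$, whether or not $c$ is concave.

The rule can be used in the exchange method of [4]. Put $\check g(x,z):=\Phi^{\rm tr}_{\{z\}}(g(x,\cdot))$. Let $\mathrm{SP_{tr}}(E)$ be the problem of minimizing $f$ over $X$ subject to $\check g(x,z)\le0$ for all $z\in E$.

**Algorithm 1**

**Step 0:** Fix $\gamma>0$ and a finite set $E_0\subseteq T$. Let $v^0$ solve $\mathrm{SP_{tr}}(E_0)$, and put $r:=0$.

**Step 1:** Stop if $\max_Tg(v^r,\cdot)\le\gamma$. Otherwise choose a finite set $\overline E_{r+1}\subseteq T$ that contains $E_r$ and an index $t^r$ with $g(v^r,t^r)>\gamma$.

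**Step 2:** Compute a solution $v^{r+1}$ of $\mathrm{SP_{tr}}(\overline E_{r+1})$ together with Lagrange multipliers. Let $E_{r+1}$ consist of the indices with positive multipliers. Increase $r$ by one and go to Step 1.

**Theorem 4.1** *Suppose that $X$ is compact, $f$ is continuous and strictly convex, and $g(x,t)=a(t)^\top x-b(t)$ with $a,b$ continuously differentiable. Suppose also that $\max_Tg(x_0,\cdot)<0$ for some $x_0\in X$. Then Algorithm* 1 *stops after finitely many iterations, and its last iterate satisfies $f(v^r)\le f^*$, where $f^*$ is the optimal value of* (1.1).

**Proof** We adapt the proof of [4, Theorem 3.1] so that it does not use differentiability. The functions $\check g(\cdot,z)$ are convex and continuous, and on $X$ they satisfy
$$g(x,z)\le\check g(x,z)\le\max_Tg(x,\cdot).$$
Hence each subproblem is a convex relaxation with Slater point $x_0$. It follows that multipliers exist and that $f(v^r)\le f^*$.

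Deleting constraints with zero multipliers preserves optimality, so $v^r$ solves $\mathrm{SP_{tr}}(E_r)$. The points $v^{r+1}$ and $(v^r+v^{r+1})/2$ are feasible for this problem. Their objective values are therefore at least $f(v^r)$. Moreover, $g(v^{r+1},t^r)\le0$, so
$$\gamma<\|v^{r+1}-v^r\|\max_T\|a\|.$$

If the algorithm did not stop, then $f(v^r)$ would converge, and a subsequence of $(v^r,v^{r+1})$ would converge to a pair $(v,v')$ with $v\ne v'$. We would have $f(v)=f(v')\le f((v+v')/2)$, contradicting strict convexity. ∎

### 4.2 Comparison with all efficiently computable rules

We now drop anchoring and allow randomization and inexact evaluation. We say that a rule $\Phi$ is *$(N,\delta)$-computable* if there is a randomized algorithm with the following property. For every $c\in\mathcal C$, it makes at most $N$ adaptive evaluations of $(c,\nabla c)$ at points of $T$, and with probability at least $2/3$ it returns a number within $\delta$ of $\Phi(c)$.

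**Theorem 4.2** *Let $T=[-1,1]^m$ and $N\ge1$, and suppose that $\eta:=\sqrt{2\ln(4N)/m}<1$. Let $\Phi$ be a convex $(N,\delta)$-computable rule. Then, for every $\sigma\in[-L,L]$,*

$$\sup_{c\in\mathcal C_\sigma}e_\Phi(c)\ge(1-\eta)^2\,\frac{L-\sigma}4\,m-2\delta. \tag{4.4}$$

*Moreover, there is a vertex $v$ of $T$ such that, for every $\sigma\in(0,L)$,*

$$e_\Phi(c_v)\ge(1-\eta)^2\kappa m-\delta. \tag{4.5}$$

**Proof** For $v\in\{-1,1\}^m$, define
$$\psi_v(t):=\frac L{2m}\max\{v^\top t-\eta m,\,0\}^2.$$
Then $\psi_v\in\mathcal C$ and $\max_T\psi_v=\frac L2(1-\eta)^2m$.

Let $v$ be uniformly random and independent of the algorithm's random choices. For fixed $t\in T$, Hoeffding's inequality gives
$$\Pr[v^\top t\ge\eta m]\le e^{-\eta^2m/2}=\frac1{4N}.$$
Hence, on the input $c=0$, the algorithm queries a point with $v^\top t\ge\eta m$ with probability at most $1/4$. By averaging, the same bound holds for some fixed $v$.

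Run the algorithm on $0$ and on this $\psi_v$ with the same random choices. With probability at least $1-\frac14-\frac13-\frac13>0$, the two runs coincide and both outputs are accurate. Therefore
$$\Phi(\psi_v)\le\Phi(0)+2\delta\le2\delta.$$
Theorem 3.1 with $\psi=\psi_v$ now gives (4.4).

For (4.5), let $\lambda:=(L-\sigma)/(2L)<1/2$. As in the proof of Theorem 3.2(i), inequality (3.1) applies to $c_v$ and $\psi_v$. Thus
$$\Phi(c_v)\le\delta+\max_T(c_v-\lambda\psi_v).$$
For $t\in T$, put $r:=\|t-v\|$ and $s:=\max\{v^\top t-\eta m,0\}/\sqrt m$. Since $r\ge(m-v^\top t)/\sqrt m$, we have $r+s\ge(1-\eta)\sqrt m$. By (3.7),
$$-(c_v-\lambda\psi_v)(t)=\frac\sigma2r^2+\frac{L-\sigma}4s^2\ge\kappa(1-\eta)^2m .$$
Since $\max_Tc_v=0$, this proves (4.5). ∎

By (4.2) and (4.3), the single constraint $\Phi^{\rm tr}_{\{0\}}$ has error at most $\frac{L-\sigma}4m$ on $\mathcal C_\sigma$, and at most $\kappa m$ on every $c_v$. If $N=e^{o(m)}$ and $\delta=o(m)$, with $L$ and $\sigma<L$ fixed, the bounds (4.4) and (4.5) match these values up to a factor $1+o(1)$.

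A barrier of the same order remains when the algorithm can read the coefficients of the function. Let $L=1$ and $T=[-1,1]^m$, and let $\mathcal Q_m$ be the set of polynomials of degree at most two in $\mathcal C$.

**Theorem 4.3** *There is an absolute constant $\varepsilon_0>0$ with the following property. For each $m$, let $\Phi_m:\mathcal Q_m\to\mathbb R$ be convex with $\Phi_m(c)\le\max_Tc$. Suppose that one polynomial-time algorithm computes $\Phi_m(c)$ within additive error $1$, for all $m$ and all $c$ with rational coefficients. Fix $\sigma\in[0,1)$. Unless $\mathrm P=\mathrm{NP}$, there are infinitely many $m$ for which some $c\in\mathcal Q_m\cap\mathcal C_\sigma$ satisfies*
$$e_{\Phi_m}(c)\ge\varepsilon_0(1-\sigma)m.$$

**Proof** By [2], there is $\varepsilon_1>0$ such that it is NP-hard to approximate, within additive error $\varepsilon_1m$, the size of a maximum cut in a graph with $m$ vertices and maximum degree three. Put $\varepsilon_0:=\varepsilon_1/7$. For such a graph, define
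$$\psi(t):=\frac1{12}\sum_{\text{edges }\{i,j\}}(t_i-t_j)^2 .$$
The graph Laplacian has norm at most $6$, so $\psi\in\mathcal Q_m$. Since $\psi$ is convex, it is maximized at a vertex of $T$, and $3\max_T\psi$ is the size of a maximum cut.

Suppose that the error on $\mathcal Q_m\cap\mathcal C_\sigma$ is below $\varepsilon_0(1-\sigma)m$ for all large $m$. The proof of Theorem 3.1 stays within $\mathcal Q_m$, so $e_{\Phi_m}(\psi)\le2\varepsilon_0m$. We can then approximate the maximum cut in polynomial time within $6\varepsilon_0m+3$, which is at most $\varepsilon_1m$ for large $m$. Smaller graphs are handled by enumeration. Hence $\mathrm P=\mathrm{NP}$. ∎

## 5 Examples

**Example 1 (Paraboloids)**

Let $E=\{z\}$, $v\in T\setminus\{z\}$ and $\tau:=\sigma/L\in(0,1)$. Table 1 lists the error on $c_v$ as a fraction of the classical error $\frac\sigma2\|v-z\|^2$.

| rule | remaining fraction | convex |
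|---|---|---|
| classical | $1$ | yes |
| refined [4] | $1-\tau$ | yes |
| trapezoidal | $(1-\tau)/(1+\tau)$ | yes |
| value after $K\ge1$ projected gradient steps of length $1/L$ | $(1-\tau)^{2K}$ | no |

Table 1: errors on a paraboloid with one index

Since $(1-\tau)^2<(1-\tau)/(1+\tau)$, Corollary 3.2 shows that the last rule is nonconvex already for $K=1$.

These errors appear in optimal values. Let $0<\sigma\le L/3$, let $E$ be arbitrary, and consider

$$\underset{(u,y)\in\mathbb R\times T}{\text{minimize}}\ \ u-\sigma v^\top y\qquad\text{subject to}\ \ \sigma y^\top t-\frac\sigma2\|t\|^2-u\le0\quad\forall t\in T .$$

The feasible set is given by $u\ge\frac\sigma2\|y\|^2$, and the optimum has $y=v$. The constraint function is $c_y$ plus a constant. By Theorem 3.2(i) and the computation in Corollary 3.2, every convex rule anchored at $E$ accepts all points with
$$u\ge\frac\sigma2\|y\|^2-\kappa\,d_E(y)^2.$$
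The trapezoidal rule accepts exactly these points. Hence every such subproblem underestimates the optimal value by at least $\kappa d_E(v)^2$.

**Example 2 (Coupling two indices)**

Let $T=[-1,1]$ and $E=\{-1,1\}$. Then $w_E(t)=1-2t^2$ for $|t|\le\frac12$, and $w_E(t)=2(1-|t|)^2$ otherwise. By (3.4), the error of $\Phi^{\rm opt}_E$ on concave functions is at most $L/8$.

Consider the concave function
$$c(t)=\begin{cases}-\frac L2t^2&(|t|\le\frac13),\\[2pt] \frac L{18}-\frac L3|t|&(|t|>\frac13).\end{cases}$$
Its maximum is $0$, and $\Phi^{\rm new}_E(c)=-2L/9$. For $z=\pm1$, the inner maximum in (4.1) is attained at $t=\pm\frac13$, which gives $\Phi^{\rm tr}_E(c)=-L/6$. Thus the trapezoidal rule does not attain (3.4) for every $E$.

## 6 Conclusion

We determined the least worst-case error of a convex rule anchored at a finite index set, when only a Lipschitz constant of $\nabla_tg$ is known. The refined subproblem of [4] is within a factor of four of this optimum. The trapezoidal subproblem is within a factor of two, and is optimal for a single index.

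The lower bounds concern rules that are valid and convex on all of $\mathcal C$. They do not apply when concavity in the index is known in advance for all $x$, and they do not bound the number of iterations of a method that changes its indices.

Two questions remain open. We do not know whether the value (3.4) can be attained efficiently for every $E$. Also, if $g$ is convex but not affine in $x$, our subproblems need an additional convexity assumption, as does that of [4], and the optimal rule for this larger class is unknown.

## References

[1] D. Azagra, E. Le Gruyer and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, Journal of Functional Analysis, 274 (2018), pp. 3003–3032.

[2] P. Berman and M. Karpinski, *On some tighter inapproximability results*, Proceedings of ICALP 1999, Lecture Notes in Computer Science 1644, pp. 200–209.

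[3] Y. Drori, *The exact information-based complexity of smooth convex minimization*, Journal of Complexity, 39 (2017), pp. 1–16.

[4] K. Gomoto, N. Yamashita, T. Okuno and S. Hayashi, *A new exchange method with a refined subproblem for solving convex semi-infinite programs*, RIMS Kôkyûroku, 1931 (2015), pp. 184–196.

[5] R. Hettich and K. O. Kortanek, *Semi-infinite programming: Theory, methods, and applications*, SIAM Review, 35 (1993), pp. 380–429.

[6] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[7] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Mathematical Programming, 103 (2005), pp. 127–152.

[8] T. Okuno, S. Hayashi, N. Yamashita and K. Gomoto, *An exchange method with refined subproblems for convex semi-infinite programming problems*, Optimization Methods and Software, 31 (2016), pp. 1305–1324.

[9] A. Oustry and M. Cerulli, *Convex semi-infinite programming algorithms with inexact separation oracles*, Optimization Letters, 19 (2025), pp. 437–462.

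[10] T. Seidel and K.-H. Küfer, *An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence*, arXiv:1910.13798.

[11] G. Still, *Discretization in semi-infinite programming: the rate of convergence*, Mathematical Programming, 91 (2001), pp. 53–69.

[12] E. M. Turan, J. Jäschke and R. Kannan, *Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs*, arXiv:2303.00219.

[13] J. C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, Journal of Differential Geometry, 8 (1973), pp. 135–152.
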